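\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Parallel versus Sequential Updating\\ for a Balls into Bins Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Put $N$ balls in $L\geq2$ bins and, at every step, let all the non-empty bins simultaneously send one ball each to independent uniform destinations.
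This is the Repeated Balls-into-Bins process.
If the bins act one at a time the invariant measure is uniform (Bose--Einstein), while for the parallel rule no general formula is known.
We ask when the two equilibria can be told apart.
We prove that, as $N+L\to+\infty$, their total variation distance tends to $0$ if and only if $\min\{N^2/L,L^2/N\}\to0$, and to $1$ if and only if this minimum diverges.
We also compute the limit in the two critical windows.
The main step is to show that the invariant measure is within distance $C(\log N)^C\sqrt{L/N}$ of the law of $L$ independent stationary M/D/1 queues of mean $N/L$, conditioned to hold $N$ customers.
Here $C$ is an absolute constant, so the bound is informative once the density $N/L$ exceeds a fixed power of $\log N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $N$ balls be distributed among $L$ bins.
In one step every non-empty bin releases a ball, and the released balls fall independently into uniformly chosen bins.
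The occupation numbers form a Markov chain, the \emph{Repeated Balls-into-Bins} (RBB) process \cite{BCNPP}.
It is a closed network of queues with unit service times, and also a classical model of processors competing for memory modules \cite{BS}.

Cancrini and Posta \cite[Section 2.1]{CP1} compare this chain with its sequential version, in which one bin acts at a time.
The sequential chain is reversible, and its invariant measure $\beta_L^N$ is the uniform, or Bose--Einstein, distribution.
The parallel chain is in general not reversible, and they show by a computation for $N=L=3$ that its invariant measure $\nu_L^N$ is a different one.

In this paper we ask how different it is: \emph{for which $N$ and $L$ does one equilibrium configuration reveal the updating rule?}
We prove that, as $N+L\to+\infty$, the rule can be recognized with vanishing error exactly when
\begin{equation*}
  \sqrt L\ll N\ll L^2 .
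\end{equation*}
If $N\ll\sqrt L$ or $N\gg L^2$, the total variation distance $\|\nu_L^N-\beta_L^N\|$ tends to zero.
If $N^2/L$ or $L^2/N$ has a finite positive limit, the distance has an explicit limit in $(0,1)$.
In the window $N\asymp L^2$ this limit is governed by the infinite invariant measure of the null recurrent M/D/1 queue.
These statements are Theorem~\ref{teo:main}.

The lower threshold is a birthday problem.
The upper one requires control of all events under a measure which is not known explicitly, in a dimension which may grow.
We obtain it from an approximate product formula (Theorem~\ref{teo:prod}).
Let $\mu_L^N$ be the law of $L$ independent stationary M/D/1 queues of mean $N/L$, conditioned to have total length $N$.
Then, for an absolute constant $C$ and all $L\geq2$, $N\geq3$,
\begin{equation*}
  \|\nu_L^N-\mu_L^N\|\leq C(\log N)^C\sqrt{L/N}.
\end{equation*}

Most earlier work on the RBB process keeps the density $N/L$ fixed.
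In that regime Stolyar \cite{St} studied the limit of the stationary distribution of the closed network with unit service times.
Cancrini and Posta proved propagation of chaos \cite{CP1,CP3}, showed that a chaotic invariant measure must have M/D/1 marginals \cite[Remark 3.2]{CP1}, and found the order of the mixing time \cite{CP2}.
For unbounded densities, with $N\geq L$ polynomial in $L$, Los and Sauerwald \cite{LS} determined the order of the maximum load and estimated the time-averaged number of empty bins.
Product forms also appear in heavy traffic theory, see \cite{HWC} for Brownian models of closed networks and \cite{GZ,DGX} for steady state limits of open ones.
There the number of queues is fixed and the approximation is in the weak sense, after rescaling.
Such a limit does not see the bins with $O(1)$ balls, which are the ones that separate $\nu_L^N$ from $\beta_L^N$ when $N\asymp L^2$.
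We know of no earlier total variation approximation of $\nu_L^N$ at diverging density that is uniform in $L$.

The proof of the product formula uses the Poisson equation of the chain, as in the generator approach to Stein's method \cite{Ba,Br}.
We estimate its solution through the tagged ball coupling of \cite{CP2} and a discrete version of the Bismut--Elworthy--Li formula \cite{EL}.
We also use the principle, known for reflected Brownian motions \cite{BC,LR}, that perturbations contract once every queue has been empty.
Lemma~\ref{le:av} gives a form of it for our closed system with a constant independent of $L$.

Section~\ref{sec:con} introduces the measures and collects preliminary estimates.
Section~\ref{sec:grad} studies the Poisson equation, and Section~\ref{sec:prod} proves the product formula.
Section~\ref{sec:be} compares the two updating rules.

\section{Construction and basic properties}
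\label{sec:con}

We first define the RBB process and the conditioned product measure.
We then introduce an averaging process, which describes the effect of moving one ball, and estimate the times at which bins are empty.
The letters $C,c$ denote positive absolute constants which may change from line to line.

\subsection{The Repeated Balls-into-Bins process}

Let $L\geq2$, $N\geq1$, $r:=N/L$ and $[L]:=\{1,\dots,L\}$.
We write $e_j$ for the unit vectors, $|\eta|:=\sum_j\eta_j$, and $\Omega_N:=\{\eta\in\integer_+^L:|\eta|=N\}$.
Put $w(\eta):=(\ind(\eta_j>0))_{j\in[L]}$ and $W(\eta):=|w(\eta)|$.
A \emph{throw} of $n$ balls is a vector $e_{U_1}+\dots+e_{U_n}$, with $U_1,\dots,U_n$ independent and uniform on $[L]$.
The RBB process is defined by
\begin{equation*}
  \eta(t+1):=\eta(t)-w(\eta(t))+Y(t+1),
\end{equation*}
where, given the past, $Y(t+1)$ is a throw of $W(\eta(t))$ balls.
Its transition matrix, for any number of balls, is denoted by $P$.
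On $\Omega_N$ the chain is irreducible and aperiodic, with invariant measure $\nu=\nu_L^N$.

In the sequential chain a single uniformly chosen bin, if non-empty, releases a ball.
The transition matrix is then symmetric, so the invariant measure $\beta=\beta_L^N$ is uniform on $\Omega_N$.
Writing $(x)_a$ for falling factorials, for $a<L$ and $k:=k_1+\dots+k_a\leq N$ we have
\begin{equation}
  \label{eq:be}
  \beta(\eta_1=k_1,\dots,\eta_a=k_a)=\frac{(L-1)_a\,(N)_k}{(N+L-1)_{a+k}}\leq r^{-a}.
\end{equation}

We will use two identities involving one additional ball.
The first is the coupling of \cite[Section 5]{CP2}, in which the additional ball moves only when it is alone in its bin.
If $(\zeta(t))_{t\geq0}$ is the RBB process started from $\zeta\in\Omega_{N-1}$, then
\begin{equation}
  \label{eq:tag}
  PF(\zeta+e_j)=
  \begin{cases}
    \EE_\zeta F(\zeta(1)+e_j)&\text{if $\zeta_j>0$,}\\
    \EE_\zeta\frac1L\sum_iF(\zeta(1)+e_i)&\text{if $\zeta_j=0$.}
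  \end{cases}
\end{equation}
The second is an integration by parts.

\begin{lemma}
  \label{le:ibp}
  Let $Y$ be a throw of $n\geq1$ balls, let $v\in\real^L$ have zero sum, and put $\Delta:=\frac Ln\,v\cdot Y$.
  Then $\EE\Delta=0$, $\EE\Delta^2=\frac Ln\|v\|_2^2$, $|\Delta|\leq L\|v\|_2$, and for any function $F$
  \begin{equation*}
    \EE\sum_jv_jF(Y+e_j)=\EE\Big[\Delta\cdot\frac1L\sum_jF(Y+e_j)\Big].
  \end{equation*}
\end{lemma}

\begin{proof}
  We have $v\cdot Y=v_{U_1}+\dots+v_{U_n}$, which gives the first three claims.
  Let $U_0$ be one more uniform bin.
  The left hand side of the identity is $L\EE[v_{U_0}F(Y+e_{U_0})]$.
  By exchangeability of $U_0,\dots,U_n$, the factor $v_{U_0}$ can be replaced by $v\cdot Y/n$.
\end{proof}

\subsection{The M/D/1 queue and the conditioned product measure}

For $\rho\in(0,1]$ let $q:=1-\rho$ and
\begin{equation*}
  \phi(z):=e^{\rho(z-1)},\qquad
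  \psi(z):=\frac{1-\phi(z)}{1-z}=\sum_{k\geq0}\PP(\Poi(\rho)>k)z^k,\qquad
  X(z):=\frac q{1-\psi(z)}.
\end{equation*}
At each step the M/D/1 queue loses a customer, if it has one, and gains a $\Poi(\rho)$ number of customers.
By \cite[Theorem 2.2]{CP1}, for $\rho<1$ its invariant law $\pi=(\pi_k)_{k\geq0}$ has generating function $\hat\pi=\phi X$, and its mean is $r$ when $\rho=\rho_r:=1+r-\sqrt{1+r^2}$.
Directly from the definitions,
\begin{equation}
  \label{eq:gf}
  \phi(z)-z=(1-z)(1-\psi(z)),\qquad
  \hat\pi(z)=\phi(z)X(z)=q+z(X(z)-q).
\end{equation}
Thus $X(z)=\sum_kp_kz^k$ describes the queue after the departure and before the arrivals.
For $\rho=1$ the queue has the infinite invariant measure $(u_k)_{k\geq0}$ given by
\begin{equation}
  \label{eq:u}
  \sum_{k\geq0}u_kz^k:=\frac{\phi(z)}{2(1-\psi(z))}\bigg|_{\rho=1}=\frac{1-z}{2(1-ze^{1-z})}.
\end{equation}
Its first values are $u_0=1/2$, $u_1=(e-1)/2$ and $u_2=(e^2-2e)/2$.

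\begin{lemma}
  \label{le:md1}
  There is $\epsilon_0\in(0,1/2)$ such that the following holds for all $\rho<1$ close enough to $1$.
  There are $\theta\in(1,1+\epsilon_0)$ with $cq\leq\theta-1\leq Cq$, and $\kappa\in[c,C]$, such that
  \begin{equation*}
    X(z)-G(z),\qquad\text{where }G(z):=\frac{q\kappa}{1-z/\theta},
  \end{equation*}
  is analytic and bounded by $Cq$ on $|z|\leq1+2\epsilon_0$.
  Moreover $cq\theta^{-k}\leq p_k\leq Cq\theta^{-k}$ and
  \begin{equation}
    \label{eq:pi}
    \pi_k=q\kappa\theta^{1-k}u_k^\rho,\qquad
    u_k^\rho\geq c,\qquad
    |u_k^\rho-1|\leq Ce^{-ck},\qquad
    \lim_{\rho\to1}u_k^\rho=u_k .
  \end{equation}
  Finally $\sum_k(u_k-1)=-2/3$.
\end{lemma}

\begin{proof}
  For $\rho=1$ the entire function $\psi$ generates a probability with positive weights and mean $1/2$.
  So the only zero of $1-\psi$ in the closed unit disc is the simple zero $z=1$.
  Choose $\epsilon_0$ so that there is no other zero in $|z|\leq1+2\epsilon_0$.
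  By Rouch\'e's theorem, for $\rho$ near $1$ there is exactly one zero $\theta$ in this disc.
  It is real and tends to $1$.
  From $q=\psi(\theta)-\psi(1)$ we get $\theta-1\sim2q$.

  Take $\kappa:=1/(\theta\psi'(\theta))$, which tends to $2$.
  Then $(X-G)/q$ is analytic in the disc and uniformly bounded on its boundary.
  Since $\phi(\theta)=\theta$, the same holds for $(\hat\pi-\theta G)/q$.
  Cauchy's estimates give the upper bounds for all $k$ and the lower bounds for large $k$.
  For fixed $k$, the numbers $p_k/q$ and $u_k^\rho$ converge as $\rho\to1$, the latter to $u_k$.
  The limits are positive because $1/(1-\psi)=\sum_n\psi^n$.
  The last claim follows by expanding \eqref{eq:u} at $z=1$, where it equals $(1-z)^{-1}-2/3+O(1-z)$.
\end{proof}

From now on $\rho=\rho_r$, and we define
\begin{equation*}
  Z:=\pi^{\otimes L}(\Omega_N),\qquad
  \mu=\mu_L^N:=\pi^{\otimes L}(\,\cdot\,|\,\Omega_N).
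\end{equation*}
Put $\ell:=\log N$.
In the rest of this section and in Section~\ref{sec:grad} we assume that
\begin{equation}
  \label{eq:H}
  r\geq\ell^6\quad\text{and $N$ is larger than a suitable absolute constant.}
\end{equation}
Then Lemma~\ref{le:md1} applies and $c/r\leq q\leq C/r$.
We write $a\lesssim b$ for $a\leq\ell^Cb$.
A quantity is \emph{negligible} if its absolute value is at most $N^Ce^{-c\ell^2}$.

We will use twice a standard consequence of H\"older's inequality.
If $S$ is centered and $0<\EE S^4\leq C(\EE S^2)^2$, then
\begin{equation}
  \label{eq:pz}
  \EE S^+\geq c(\EE S^2)^{1/2}\qquad\text{and}\qquad\PP(S>0)\geq c .
\end{equation}

\begin{lemma}
  \label{le:Z}
  We have $Z\geq c/N$.
  For any $I\subseteq[L]$ with $0\leq|I|\leq3$,
  \begin{equation*}
    \sum_{\eta\in\Omega_{N-1}}\pi^{\otimes L}(\eta)\prod_{i\in I}\frac1{1+\eta_i}\lesssim Zr^{-|I|}.
  \end{equation*}
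\end{lemma}

\begin{proof}
  By \eqref{eq:pi}, $\pi$ has variance at least $cr^2$ and fourth moment at most $Cr^4$, and $\sum_{k\geq n}\pi_k\leq Cr\pi_n$.
  Let $\eta,\eta'$ be independent with law $\pi^{\otimes L}$.
  Since $\EE|\eta|=N$, \eqref{eq:pz} gives $\PP(|\eta|\leq N\leq|\eta'|)\geq c$.
  Replace the coordinates of $\eta$ by those of $\eta'$ one at a time.
  On this event there is $i$ with $O_i\leq N\leq O_i+\eta_i'$, where $O_i:=\sum_{j<i}\eta'_j+\sum_{j>i}\eta_j$.
  For fixed $i$ this has probability at most $Cr\PP(O_i+\eta_i'=N)=CrZ$.
  Hence $c\leq CLrZ$.

  For the second claim let $Z_{M,n}$ be the coefficient of $z^n$ in $(\sum_ku_k^\rho z^k)^M$, with $M\geq1$.
  Adding balls to the first bin shows that $Z_{M,n}\leq CZ_{M,N}$ for $n\leq N$.
  Since $ku_k^\rho\leq C\sum_{a+b=k}u_a^\rho u_b^\rho$, we also have
  \begin{equation*}
    NZ_{M,N}=M\sum_kku_k^\rho Z_{M-1,N-k}\leq CMZ_{M+1,N}.
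  \end{equation*}
  So, if $|I|<L$, prescribing the coordinates in $I$ leaves a subset of $\Omega_{N-1}$ of $\pi^{\otimes L}$-measure at most $CZ\,Z_{L-|I|,N}/Z_{L,N}\leq CZr^{-|I|}$.
  Summing over the prescribed values costs a factor $C\ell^{|I|}$.
  If $|I|=L$, some coordinate is at least $r/2$, and we apply the previous case to the others.
\end{proof}

\subsection{The averaging process}

Fix sets $E_0,E_1,\ldots\subseteq[L]$ and $x(0)=x\in\real^L$.
The \emph{averaging process} is defined by
\begin{equation*}
  m(t):=\frac1L\sum_jx_j(t),\qquad
  x_j(t+1):=
  \begin{cases}
    m(t)&\text{if $j\in E_t$,}\\
    x_j(t)&\text{otherwise.}
  \end{cases}
\end{equation*}
We put $v_j(t):=x_j(t)-m(t)$ and $S_t:=E_0\cup\dots\cup E_{t-1}$.
The next lemma is deterministic and holds for every order of the updates.

\begin{lemma}
  \label{le:av}
  The norm $\|v(t)\|_2$ is non-increasing in $t$.
  If $S_T=[L]$, then $\|v(T)\|_2^2\leq\frac12\|v(0)\|_2^2$.
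  If instead $n:=L-|S_T|>0$, then
  \begin{equation}
    \label{eq:var}
    \max_{t\leq T}|m(t)|\leq\frac{\|x\|_1}n,\qquad
    \sum_{t<T}|m(t+1)-m(t)|\leq\frac{2L}n\|x\|_\infty .
  \end{equation}
\end{lemma}

\begin{proof}
  The mean minimizes the sum of squared deviations, so
  \begin{equation}
    \label{eq:loss}
    \|v(t+1)\|_2^2\leq\sum_j(x_j(t+1)-m(t))^2=\|v(t)\|_2^2-\sum_{j\in E_t}v_j(t)^2 .
  \end{equation}
  Suppose that $S_T=[L]$.
  Subtracting a constant, we may assume $m(0)=0$.
  Let $m^*:=\max_{s\leq T}|m(s)|$ be attained at time $t$.
  The coordinates in $S_t$ are past values of $m$, hence
  \begin{equation*}
    \|v(t)\|_2^2=\|x(t)\|_2^2-L(m^*)^2\leq\sum_{j\notin S_t}\big(x_j^2-(m^*)^2\big).
  \end{equation*}
  Each $j\notin S_t$ is first updated at some time $s\in[t,T)$.
  Its contribution to the decrease in \eqref{eq:loss} is then $(x_j-m(s))^2\geq\frac12x_j^2-(m^*)^2$.
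  Therefore $\|v(T)\|_2^2\leq\frac12\sum_{j\notin S_t}x_j^2\leq\frac12\|v(0)\|_2^2$.

  Now let $n>0$, with no normalization of $m(0)$.
  Then $Lm^*\leq\|x\|_1+(L-n)m^*$, which is the first bound in \eqref{eq:var}.
  Call $\mathcal V$ the sum in the second bound.
  A coordinate in $S_T$ changes by at most $2\|x\|_\infty$ at its first update.
  Its later changes are increments of $m$ over disjoint time intervals.
  The other coordinates are constant.
  Thus $L\mathcal V\leq(L-n)(2\|x\|_\infty+\mathcal V)$.
\end{proof}

\subsection{The empty bins}

Let $(\zeta(t))_{t\geq0}$ be the RBB process started from $\zeta\in\Omega_{N-1}$, with filtration $(\mathcal F_t)$.
From now on $E_t:=\{j:\zeta_j(t)=0\}$.
Let $I_j(t)$ be the number of times $s<t$ with $j\in E_s$.
Define
\begin{equation*}
  J(\zeta):=\{j:\zeta_j\geq r/2\},\qquad t_0:=\lfloor r^2/\ell^{10}\rfloor .
\end{equation*}
The bins outside $J(\zeta)$ hold at most $N/2$ balls.
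Hence, for any vector $\zeta\in\integer_+^L$,
\begin{equation}
  \label{eq:J}
  |\zeta|\geq5N/6\ \text{ and }\ \|\zeta\|_\infty\leq r\ell^2\quad\Longrightarrow\quad|J(\zeta)|\geq L/(3\ell^2).
\end{equation}

\begin{lemma}
  \label{le:empty}
  For all $\zeta\in\Omega_{N-1}$, $j\in[L]$ and integers $n,t\geq1$,
  \begin{align}
    \PP_\zeta(I_j(t)<n)&\leq C(\zeta_j+n)/\sqrt t,\label{eq:e1}\\
    \PP_\zeta(I_j(t)=0)&\leq C\exp\{\zeta_j/r-ct/r^2\}.\label{eq:e2}
  \end{align}
  If $\|\zeta\|_\infty\leq r\ell^2$, there is an event $\mathcal E$, with $\PP_\zeta(\mathcal E^c)$ negligible, on which
  \begin{equation}
    \label{eq:e3}
    E_t\subseteq\{j:\zeta_j\leq7\ell^4\sqrt t\}\subseteq[L]\setminus J(\zeta)\qquad\text{for all $0\leq t\leq t_0$.}
  \end{equation}
\end{lemma}

\begin{proof}
  Put $D(t):=\frac1L\sum_jI_j(t)$ and $M_j(t):=\sum_{s=1}^t\big(Y_j(s)-W(\zeta(s-1))/L\big)$.
  Then
  \begin{equation}
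    \label{eq:sko}
    \zeta_j(t)=\zeta_j+M_j(t)+I_j(t)-D(t).
  \end{equation}
  The increments of $M_j$ are, conditionally on the past, centered versions of binomial variables of mean at most one.
  Hence
  \begin{equation}
    \label{eq:mgf}
    \EE e^{aM_j(t)}\leq e^{a^2t}\qquad\text{for $|a|\leq1$.}
  \end{equation}
  As in \cite[Section 4.3]{LS}, complete each throw $Y(s)$ to a throw $Y'(s)$ of $L$ balls by adding fictitious ones.
  The $Y'(s)$ are i.i.d., and $H_j(t):=\sum_{s=1}^t(Y'_j(s)-1)$ is a centered random walk with steps at least $-1$.
  If $f_j(t)$ counts the fictitious balls sent to $j$ up to time $t$, then
  \begin{equation}
    \label{eq:fict}
    \zeta_j(t)=\zeta_j+I_j(t)+H_j(t)-f_j(t),\qquad\sum_jf_j(t)=LD(t).
  \end{equation}

  By \eqref{eq:fict}, $I_j(t)\geq n$ once $H_j$ has reached $-b$, where $b:=\zeta_j+n$.
  This happens in finite time almost surely.
  By the hitting time theorem \cite{HK}, it first happens at time $s$ with probability $\frac bs\PP(H_j(s)=-b)$.
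  This is at most $Cbs^{-3/2}$, because $H_j(s)+s$ is binomial with variance at least $s/2$.
  Summing over $s>t$ gives \eqref{eq:e1}.

  Equation \eqref{eq:fict} also gives $H_j(t)^+\leq\zeta_j(t)+f_j(t)$, so that $D(t)\geq\frac1L\sum_jH_j(t)^+-r$.
  The average on the right has mean at least $c\sqrt t$, by \eqref{eq:pz}, and second moment at most $t$.
  By the Paley--Zygmund inequality there is $t_*\leq Cr^2$ for which it exceeds $2r$ with probability at least $c$.
  Apply this to consecutive blocks of $t_*$ steps.
  The corresponding events are independent, and on each of them $D$ increases by at least $r$.
  As $D$ is non-decreasing, there is an absolute $c_1\in(0,1)$ with
  \begin{equation*}
    \PP(D(t)<c_1t/r)\leq Ce^{-ct/r^2}.
  \end{equation*}
  If $I_j(t)=0$, then $M_j(t)\geq D(t)-\zeta_j$ by \eqref{eq:sko}.
  Now \eqref{eq:e2} follows from \eqref{eq:mgf} with $a=c_1/(2r)$.

  Finally let $\mathcal E$ be the event that $|M_j(s)|\leq\ell^2\sqrt s$ for all $j$ and all $s\leq t_0$.
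  Its complement is negligible by \eqref{eq:mgf} with $a=\pm s^{-1/2}$.
  On $\mathcal E$, \eqref{eq:sko} gives
  \begin{equation}
    \label{eq:last}
    \zeta_j+I_j(s)\leq D(s)+\ell^2\sqrt s\qquad\text{whenever $j\in E_s$, $s\leq t_0$.}
  \end{equation}
  Using the last such $s$ before $t$, we get $I_j(t)\leq D(t)+2\ell^2\sqrt t$ for all $j$ and $t\leq t_0$.
  Suppose inductively that $S_t\cap J(\zeta)=\emptyset$.
  Summing over $j$ yields $LD(t)\leq(L-|J(\zeta)|)(D(t)+2\ell^2\sqrt t)$, so $D(t)\leq6\ell^4\sqrt t$ by \eqref{eq:J}.
  By \eqref{eq:last}, every $j\in E_t$ has $\zeta_j\leq7\ell^4\sqrt t\leq7r/\ell<r/2$.
  This proves \eqref{eq:e3} at time $t$ and continues the induction.
\end{proof}

\section{Gradient bounds for the RBB process}
\label{sec:grad}

Fix $f:\Omega_N\to[-1,1]$ and let $h:=\sum_{t\geq0}(P^tf-\nu f)$.
Then $h-Ph=f-\nu f$, and so
\begin{equation}
  \label{eq:stein}
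  \mu f-\nu f=(\mu-\mu P)h .
\end{equation}
We estimate how $h$ changes when a ball is put in a prescribed bin instead of a random one.

For $\xi\in\integer_+^L$ with $|\xi|\leq N-1$ put $n(\xi):=N-1-|\xi|$, and let $Y$ be a throw of $n(\xi)$ balls.
For $F:\Omega_N\to\real$ and $x\in\real^L$ define
\begin{equation*}
  \nabla_kF(\xi):=\EE\Big[F(\xi+Y+e_k)-\frac1L\sum_jF(\xi+Y+e_j)\Big],\qquad
  \nabla_x:=\sum_kx_k\nabla_k .
\end{equation*}
Note that $\sum_k\nabla_k=0$.
We call $\xi$ \emph{good} if $\|\xi\|_\infty\leq r\ell^2/2$ and $n(\xi)\leq L\ell^2/4$.
We call a bin $k$ \emph{low} if $\xi_k\leq\ell^2$.

\begin{teo}
  \label{teo:grad}
  Assume \eqref{eq:H}.
  For all $\xi$ and $k$ we have $|\nabla_kh(\xi)|\leq3N^3$.
  If $\xi$ is good and $k$ is low, then
  \begin{equation}
    \label{eq:g1}
    |\nabla_kh(\xi)|\lesssim1+\frac rL\sum_{l\neq k}\frac1{1+\xi_l}.
  \end{equation}
  If $\xi$ is good, $n(\xi)\geq L/4$ and $x$ is supported on low bins, then
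  \begin{equation}
    \label{eq:g2}
    |\nabla_xh(\xi)|\lesssim\sqrt r\,\|x\|_2+\frac r{\sqrt L}\,\|x\|_1 .
  \end{equation}
\end{teo}

\begin{proof}
  We first consider $\zeta\in\Omega_{N-1}$, for which there is nothing to throw.
  Run the RBB process from $\zeta$, and the averaging process from $x$ with the sets $E_t$ of empty bins.
  We claim that, for $0\leq s\leq T$,
  \begin{equation}
    \label{eq:rep}
    \nabla_xP^Tf(\zeta)=\EE_\zeta\sum_jv_j(s)\,P^{T-s}f(\zeta(s)+e_j).
  \end{equation}
  For $s=0$ this is the definition.
  By \eqref{eq:tag}, one more step replaces the coefficients $v_j(s)$ by $v_j(s)\ind(j\notin E_s)+\frac1L\sum_{i\in E_s}v_i(s)$.
  This vector has zero sum and differs from $x(s+1)$ by a constant, so it is $v(s+1)$.
  This proves \eqref{eq:rep}.

  Let $\delta_t:=\sup_{\|F\|_\infty\leq1}|\nabla_xP^tF(\zeta)|$.
  This sequence is non-increasing, $\delta_0\leq2\|x\|_1$, and $\delta_t\leq\sqrt L\,\EE\|v(t)\|_2$ by \eqref{eq:rep}.

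  \step{Step 1: long times.}
  Let $t\geq1$, and divide the times before $t$ into $\lfloor t/b\rfloor$ windows of length $b:=\lceil r\sqrt t\rceil$ and a remainder.
  Suppose that bin $j$ is non-empty throughout some window.
  Then either $I_j(b)=0$, or $j$ is empty at some time $s<t$ and non-empty at the next $b$ times.
  In the second case $\zeta_j(s+1)$ is conditionally binomial with mean at most one, so $e^{\zeta_j(s+1)/r}$ has bounded conditional expectation.
  Both cases are estimated by \eqref{eq:e2}.
  If they occur for no $j$, then $\|v\|_2^2$ is halved in every window, by Lemma~\ref{le:av}.
  Therefore
  \begin{equation*}
    \delta_t\leq CL^{3/2}\big(t+e^{\|\zeta\|_\infty/r}\big)e^{-c\sqrt t/r}\,\|x\|_2 .
  \end{equation*}
  Since $\|\zeta\|_\infty/r\leq L$, the sum over $t\geq N^3$ is at most $\|x\|_2$.
  Hence for every $\zeta$
  \begin{equation}
    \label{eq:crude}
    \sum_{t\geq0}\delta_t\leq3N^3\|x\|_1 .
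  \end{equation}
  Assume from here to the end of Step 3 that $\|\zeta\|_\infty\leq r\ell^2$, and write $J=J(\zeta)$.
  Then the sum over $t\geq r^2\ell^6$ is already at most $\|x\|_2$.
  By \eqref{eq:rep}, Lemma~\ref{le:ibp} and \eqref{eq:J}, $\delta_1\leq(L/|J|)^{1/2}\|x\|_2\lesssim\|x\|_2$.
  Since $r^2\ell^6\lesssim t_0$ and $\delta_t$ is non-increasing,
  \begin{equation}
    \label{eq:sum}
    \sum_{t\geq1}\delta_t\lesssim\|x\|_2+\sum_{1\leq t\leq t_0/2}\delta_{2t}.
  \end{equation}

  \step{Step 2: smoothing.}
  Let $1\leq t\leq t_0/2$ and $T:=2t$.
  Run an averaging process backwards in time.
  Start from $g(T):=(f(\zeta(T)+e_j))_{j\in[L]}$, write $\Phi_s$ for the mean of $g(s)$, and obtain $g(s)$ from $g(s+1)$ by replacing the coordinates in $E_s$ with $\Phi_{s+1}$.
  By \eqref{eq:tag} and backward induction,
  \begin{equation*}
    \EE[g_j(s)\,|\,\mathcal F_s]=P^{T-s}f(\zeta(s)+e_j).
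  \end{equation*}
  The vector $v(s)$ is $\mathcal F_{s-1}$-measurable.
  So we may apply Lemma~\ref{le:ibp} to the throw $Y(s)$ in \eqref{eq:rep}.
  Averaging over $s$ gives
  \begin{equation*}
    \nabla_xP^Tf(\zeta)=\frac1t\,\EE\sum_{s=t+1}^T\Delta_s\Phi_s,\qquad
    \Delta_s:=\frac L{W(\zeta(s-1))}\,v(s)\cdot Y(s).
  \end{equation*}
  We have $|\Phi_s|\leq1$.
  On the event $\mathcal E$ of Lemma~\ref{le:empty} no coordinate in $J$ is updated, so by \eqref{eq:var} the total variation of $s\mapsto\Phi_s$ is at most $6\ell^2$.
  On $\mathcal E$ we also have $\Delta_s=\Delta'_s:=\Delta_s\ind(W(\zeta(s-1))\geq|J|)$.
  Summation by parts gives, on $\mathcal E$,
  \begin{equation*}
    \Big|\sum_{s=t+1}^T\Delta_s\Phi_s\Big|\leq(1+6\ell^2)\max_{t<s\leq T}|\Delta'_{t+1}+\dots+\Delta'_s| .
  \end{equation*}
  The $\Delta'_s$ are martingale differences with conditional variance at most $3\ell^2\|v(t)\|_2^2$.
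  We use Doob's inequality conditionally on $\mathcal F_t$, and the bound $|\Delta_s|\leq L\|x\|_2$ on $\mathcal E^c$.
  As $f$ is arbitrary,
  \begin{equation}
    \label{eq:smooth}
    \delta_{2t}\lesssim t^{-1/2}\EE\|v(t)\|_2+L\PP(\mathcal E^c)\|x\|_2 .
  \end{equation}

  \step{Step 3: the size of $v(t)$.}
  Assume that $\zeta_k\leq2\ell^2$ on the support of $x$, and let $1\leq t\leq t_0$.
  On $\mathcal E$, \eqref{eq:var} gives
  \begin{equation*}
    \|v(t)\|_2\leq\|x(t)\|_2\leq\Big(\sum_{k\notin S_t}x_k^2\Big)^{1/2}+\sqrt L\,\frac{\|x\|_1}{|J|}.
  \end{equation*}
  By \eqref{eq:e1} and Jensen's inequality, $\EE\|v(t)\|_2\lesssim t^{-1/4}\|x\|_2+L^{-1/2}\|x\|_1$.
  Inserting this in \eqref{eq:smooth} and \eqref{eq:sum}, and using $t_0\leq r^2$, we obtain
  \begin{equation}
    \label{eq:s2}
    \sum_{t\geq1}\delta_t\lesssim\sqrt r\,\|x\|_2+\frac r{\sqrt L}\|x\|_1 .
  \end{equation}

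  For $x=e_k$ we argue differently.
  Let $\sigma$ be the first time at which $I_k=\lceil\ell^2\rceil$.
  By \eqref{eq:e1}, $\PP(\sigma\geq a)\lesssim a^{-1/2}$ for all real $a>0$.
  Consider the event $\mathcal E\cap\{\sigma\leq t\}$, on which $\|v(t)\|_2\leq\|x(\sigma)\|_2$.
  If $S_\sigma=\{k\}$, then $x(\sigma)=L^{-\lceil\ell^2\rceil}e_k$, which is negligible.
  Otherwise $x(\sigma)$ is supported on $S_\sigma$ with entries at most $1/|J|$, so $\|x(\sigma)\|_2\leq2|S_\sigma\setminus\{k\}|/|J|$.
  By \eqref{eq:e3}, $l\in S_\sigma$ forces $8\ell^4\sqrt\sigma\geq1+\zeta_l$, an event of probability $\lesssim1/(1+\zeta_l)$.
  Thus $\EE\|v(t)\|_2\lesssim t^{-1/2}+\frac1L\sum_{l\neq k}(1+\zeta_l)^{-1}$, and
  \begin{equation}
    \label{eq:s1}
    \sum_{t\geq1}\delta_t\lesssim1+\frac rL\sum_{l\neq k}\frac1{1+\zeta_l}.
  \end{equation}

  \step{Step 4: conclusion.}
  For general $\xi$ we have $\nabla_xF(\xi)=\EE\nabla_xF(\zeta)$ with $\zeta:=\xi+Y$.
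  So the first claim follows from \eqref{eq:crude}.
  If $\xi$ is good, then $\PP(Y_j>\ell^2)\leq\exp\{(e-1)n(\xi)/L-\ell^2\}$ is negligible, and by \eqref{eq:crude} we may discard these events.
  Outside them $\|\zeta\|_\infty\leq r\ell^2$, and $\zeta_k\leq2\ell^2$ for low $k$.
  As $\zeta\geq\xi$, the terms of $h$ with $t\geq1$ are bounded as required by \eqref{eq:s1} and \eqref{eq:s2}.
  The remaining term is $\nabla_xf(\xi)$.
  Its absolute value is at most $2$ for $x=e_k$, and at most $2\|x\|_2$ if $n(\xi)\geq L/4$, by Lemma~\ref{le:ibp}.
\end{proof}

\section{Product form of the invariant measure at high density}
\label{sec:prod}

We now write the right hand side of \eqref{eq:stein} as a combination of gradients at low bins, with small coefficients.

\begin{teo}
  \label{teo:prod}
  There is an absolute constant $C$ such that, for all $L\geq2$ and $N\geq3$,
  \begin{equation*}
    \|\nu_L^N-\mu_L^N\|\leq C(\log N)^C\sqrt{L/N}.
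  \end{equation*}
\end{teo}

\begin{proof}
  We may assume \eqref{eq:H}, since otherwise the right hand side exceeds $1$ for large $C$.
  We must show that $|(\mu-\mu P)h|\lesssim r^{-1/2}$.
  As $Z\geq c/N$, negligible errors in $Z(\mu-\mu P)h$ can be ignored.

  \step{Step 1: an interpolation.}
  Identify a measure on $\integer_+^L$ with its generating function in $z_1,\dots,z_L$, and put $\bar z:=\frac1L\sum_iz_i$.
  One step of the process sends $z^\eta$ to $z^{\eta-w(\eta)}\bar z^{W(\eta)}$.
  For $s\in[0,1]$ define
  \begin{equation*}
    A(z,y):=s\,\phi(y)X(z)+(1-s)\big(q+y(X(z)-q)\big).
  \end{equation*}
  By \eqref{eq:gf}, $A$ has non-negative coefficients and $A(z,z)=\hat\pi(z)$.
  So $A$ is the law of a pair of integers whose sum has law $\pi$.
  We think of them as the balls kept and the balls released by a bin.

  For $s=0$ the product $\prod_iA(z_i,\bar z)$ is the generating function of $\pi^{\otimes L}P$.
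  For $s=1$ it is that of $\pi^{\otimes L}$, because $\phi(\bar z)^L=\prod_i\phi(z_i)$.
  Using \eqref{eq:gf} and $q=X(z)(1-\psi(z))$ we find
  \begin{equation*}
    \partial_sA=(\phi(y)-y)X(z)-q(1-y)=(1-y)(z-y)B(z,y),
  \end{equation*}
  where
  \begin{equation*}
    B(z,y):=X(z)\Psi(z,y),\qquad\Psi(z,y):=\frac{\psi(z)-\psi(y)}{z-y}.
  \end{equation*}
  Write $A_i:=A(z_i,y)$, and similarly for other series, and set
  \begin{equation*}
    V_k:=(1-\bar z)B_k\prod_{i\neq k}A_i .
  \end{equation*}
  Then $Z(\mu-\mu P)$ is the homogeneous part of degree $N$ of $\int_0^1\sum_k(z_k-\bar z)V_k\big|_{y=\bar z}\,ds$.
  For a series $\Pi$ in $z_1,\dots,z_L,y$, let $\Pi[\xi]$ be its coefficient of $z^\xi y^{n(\xi)}$.
  Since $z^\xi\bar z^{n(\xi)}$ is the generating function of $\xi+Y$,
  \begin{equation}
    \label{eq:Q}
    Z(\mu-\mu P)h=\int_0^1Q(s)\,ds,\qquad Q(s):=\sum_\xi\sum_kV_k[\xi]\,\nabla_kh(\xi).
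  \end{equation}

  \step{Step 2: reduction to low bins.}
  Denote by $F(a;b)$ the coefficient of $z^ay^b$ in a series $F$.
  We call $F$
  \begin{equation*}
    \text{\emph{long} if }|F(a;b)|\leq Cq\,\theta^{-a}\frac{\rho^b}{b!},\qquad
    \text{\emph{short} if }|F(a;b)|\leq Cq\,\theta^{-a}e^{-ca}\frac{\rho^b}{b!},
  \end{equation*}
  uniformly in $s$.
  Short series are long, and both classes are preserved by multiplication by $z$.
  Put $\alpha(y):=s\phi(y)+(1-s)y$ and $\gamma(y):=\Psi(\theta,y)$.
  We claim that
  \begin{equation}
    \label{eq:split}
    A=\alpha(y)G(z)+A^\circ,\qquad B=\gamma(y)G(z)+B^\circ,
  \end{equation}
  with $\alpha G,\gamma G$ long and $A^\circ,B^\circ$ short.
  For $A$ this is immediate from Lemma~\ref{le:md1}.
  For $B$ note that $\Psi(a;b)=\PP(\Poi(\rho)>a+b+1)\leq\rho^b/(a!\,b!)$, and that
  \begin{equation*}
    B^\circ=(X-G)\Psi+G(z)\big(\Psi(z,y)-\Psi(\theta,y)\big).
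  \end{equation*}
  The coefficient of $y^b$ here is analytic in $|z|\leq1+2\epsilon_0$ and bounded by $Cq\rho^b/b!$ on the boundary.
  Cauchy's estimate gives the claim.
  As $(\theta-z)G$ is constant, $(\theta-z)A$ and $(\theta-z)\gamma G$ are short too.

  Call a product $\Pi=\prod_iF^{(i)}(z_i,y)$ \emph{admissible} if at most three factors differ from $A$ and these are long.
  Give to $(\xi,\omega)\in\integer_+^L\times\integer_+^L$ the weight $\prod_i|F^{(i)}(\xi_i;\omega_i)|$.
  The total weight is at most $C$.
  So is the integral of $e^{|\omega|/L}$, because $\sum_{a,b}A(a;b)e^{b/L}\leq1+C/L$.
  Since $\theta-1\geq c/r$, it follows that the sum of $|\Pi[\xi]|$ over all $\xi$ which are not good is negligible.
  If $F^{(k)}$ is short, the same is true of the sum over $\xi$ with $\xi_k>\ell^2$.
  As $|\nabla_kh|\leq3N^3$, such terms may always be discarded.
  This applies to $V_k$, which is an average of admissible products because $1-\bar z=\frac1L\sum_m(1-z_m)$.

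  For $j\neq k$, \eqref{eq:split} gives $V_k-V_j=V_{kj}-V_{jk}$, where
  \begin{equation*}
    V_{kj}:=(1-\bar z)\big(B^\circ_kA_j-A^\circ_k\,\gamma(y)G(z_j)\big)\prod_{i\neq j,k}A_i .
  \end{equation*}
  This is a combination of admissible products whose $k$-th factor is short.
  For good $\xi$ we have $|J(\xi)|\geq L/(3\ell^2)$ by \eqref{eq:J}.
  Using $\sum_k\nabla_k=0$,
  \begin{equation*}
    \sum_kV_k[\xi]\nabla_kh(\xi)=\frac1{|J(\xi)|}\sum_{j\in J(\xi)}\sum_{k\neq j}\big(V_{kj}[\xi]-V_{jk}[\xi]\big)\nabla_kh(\xi).
  \end{equation*}
  A bin $j\in J(\xi)$ is not low, so the terms $V_{jk}$ may be discarded.
  So may the terms $V_{kj}$ with $k$ not low.
  Up to a negligible error, we conclude that $|Q(s)|\lesssim\max Q'(s)$, where
  \begin{equation}
    \label{eq:Qp}
    Q'(s):=\sum_{\xi\text{ good}}\Big|\sum_{k\neq j,\ k\text{ low}}\Gamma_k[\xi]\,\nabla_kh(\xi)\Big|,\qquad
    \Gamma_k:=(1-\bar z)R_kT_j\prod_{i\neq j,k}A_i .
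  \end{equation}
  The maximum is over $j\in[L]$ and $(R,T)\in\{(B^\circ,A),(A^\circ,\gamma G)\}$.
  In both cases $T$ is long, while $R$ and $(\theta-z)T$ are short.
  Fix $j,R,T$ and put $\Lambda:=L/r$.

  \step{Step 3: a bound for every $s$.}
  We show that
  \begin{equation}
    \label{eq:b1}
    Q'(s)\lesssim Z(1+\Lambda)/r .
  \end{equation}
  We have $\sum_{a+b=n}A(a;b)=\pi_n$.
  For long $F$, by \eqref{eq:pi} and $(1+a)(1+b)\geq1+a+b$,
  \begin{equation*}
    \sum_{a+b=n}|F(a;b)|\leq C\pi_n,\qquad\sum_{a+b=n}\frac{|F(a;b)|}{1+a}\leq\frac{C\pi_n}{1+n}.
  \end{equation*}
  For short $F$ the second bound holds without the divisor $1+a$.
  Let $\Pi$ be admissible with short factors at the indices in $I$, where $|I|\leq2$.
  Grouping the terms according to $\eta=\xi+\omega\in\Omega_{N-1}$ and applying Lemma~\ref{le:Z}, we get
  \begin{equation*}
    \sum_\xi|\Pi[\xi]|\lesssim Zr^{-|I|},\qquad\sum_\xi\frac{|\Pi[\xi]|}{1+\xi_l}\lesssim Zr^{-|I\cup\{l\}|}.
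  \end{equation*}
  Hence the sum of $|\Pi[\xi]|$ against the right hand side of \eqref{eq:g1} is $\lesssim Z/r$ if $I=\{k\}$, and $\lesssim Z(r^{-2}+(Lr)^{-1})$ if $I=\{k,m\}$ with $m\neq k$.

  Now expand $\Gamma_k$ by means of
  \begin{equation*}
    1-\bar z=(1-\theta)+\frac1L(\theta-z_k)+\frac1L\sum_{m\neq k}(\theta-z_m).
  \end{equation*}
  The first two terms give products with $I=\{k\}$ and coefficients $O(1/r)$ and $1/L$.
  The others give products with $I=\{k,m\}$.
  So each $k$ contributes $\lesssim Z(r^{-2}+(Lr)^{-1})$ to \eqref{eq:Qp}, and \eqref{eq:b1} follows.

  \step{Step 4: a bound for $s\Lambda\geq1$.}
  In this range we use cancellations among the bins to show that
  \begin{equation}
    \label{eq:b2}
    Q'(s)\lesssim\frac Z{s\sqrt r}.
  \end{equation}
  Let $(\xi_i,\omega_i)$, $i\in[L]$, be independent random pairs, with law $A$ for $i\neq j$ and with law $\phi(y)X(z)$ for $i=j$.
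  Then $\xi+\omega$ has law $\pi^{\otimes L}$.
  For $i\neq j$ let $d_i,b_i,b'_i$ be the ratios of the coefficients of $(1-z)A$, $R$, $(1-z)R$ to those of $A$, evaluated at $(\xi_i,\omega_i)$.
  Let $\tau,\tau'$ be the ratios of the coefficients of $T$, $(1-z)T$ to those of $\phi(y)X(z)$, evaluated at $(\xi_j,\omega_j)$.
  Put $\Xi_j:=0$ and, for $k\neq j$,
  \begin{equation*}
    \Xi_k:=\frac1L\Big(b_k\tau\sum_{m\neq j,k}d_m+b_k'\tau+b_k\tau'\Big).
  \end{equation*}
  Then $\Gamma_k[\xi']=\EE[\Xi_k;\ \xi=\xi',\ |\omega|=n(\xi')]$.
  Therefore
  \begin{equation}
    \label{eq:Xi}
    Q'(s)\leq\EE\Big[\Big|\sum_{k\text{ low}}\Xi_k\nabla_kh(\xi)\Big|;\ \xi+\omega\in\Omega_{N-1},\ \xi\text{ good}\Big].
  \end{equation}

  By Lemma~\ref{le:md1}, $A(a;b)\geq csq\theta^{-a}\rho^b/b!$.
  Thus $|d_i|,|b_i|,|b_i'|\leq C/s$, and in the same way $|\tau|,|\tau'|\leq C$.
  The coefficients of a short series have absolute sum at most $C/r$, and so do those of $(1-z)A=(\theta-z)A+(1-\theta)A$.
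  Hence $\EE|d_i|,\EE|b_i|,\EE|b_i'|\leq C/r$, and the second moments are at most $C/(rs)$.
  Moreover $\EE d_i=0$, because $(1-z)A$ vanishes at $z=1$.
  Since $1/s\leq\sqrt{\Lambda/s}\leq\Lambda$, Bernstein's inequality shows that, outside an event of negligible probability,
  \begin{equation*}
    \max_k\Big|\sum_{m\neq j,k}d_m\Big|\lesssim\sqrt{\Lambda/s},\qquad
    \sum_{k\neq j}(|b_k|+|b_k'|)\lesssim\Lambda .
  \end{equation*}
  We may also require $|\omega|\geq L/4$, because $\PP(\omega_i\geq1)\geq1/2$ and $L=\Lambda r\geq\ell^6$.
  The exceptional event contributes negligibly to \eqref{eq:Xi}, since $|\Xi_k|\leq C/s^2\leq CN^2$.
  On its complement $\sum_k(|b_k|+|b_k'|)^2\lesssim\Lambda/s$, and so
  \begin{equation*}
    \|\Xi\|_2\lesssim\frac\Lambda{Ls}=\frac1{rs},\qquad
    \|\Xi\|_1\lesssim\frac{\Lambda^{3/2}}{L\sqrt s}=\frac{\sqrt L}{r^{3/2}\sqrt s}.
  \end{equation*}
  By \eqref{eq:g2} the integrand in \eqref{eq:Xi} is then $\lesssim1/(s\sqrt r)$.
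  As $\pi^{\otimes L}(\Omega_{N-1})\lesssim Z$ by Lemma~\ref{le:Z}, this proves \eqref{eq:b2}.

  \step{Step 5: integration.}
  Let $s_0:=\min\{1,1/\Lambda\}$.
  In \eqref{eq:Q} use \eqref{eq:b1} for $s\leq s_0$ and \eqref{eq:b2} for $s>s_0$.
  This gives
  \begin{equation*}
    |(\mu-\mu P)h|\lesssim\frac{s_0(1+\Lambda)}r+\frac{\log(1/s_0)}{\sqrt r}\lesssim\frac1{\sqrt r}.
  \end{equation*}
  The result follows from \eqref{eq:stein}.
\end{proof}

\section{Parallel versus sequential updating}
\label{sec:be}

We can now answer the question of the introduction.
Condition \eqref{eq:H} is no longer assumed.

\begin{teo}
  \label{teo:main}
  Let $L\geq2$ and $N\geq1$ vary so that $N+L\to+\infty$.
  \begin{enumerate}
  \item[(i)] If $N^2/L\to\lambda\in[0,+\infty)$, then $\|\nu_L^N-\beta_L^N\|\to\|\Poi(\lambda/2)-\Poi(\lambda)\|$.
  \item[(ii)] If $N^2/L\to+\infty$ and $L^2/N\to+\infty$, then $\|\nu_L^N-\beta_L^N\|\to1$.
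  \item[(iii)] If $L^2/N\to\lambda\in[0,+\infty)$, then
    \begin{equation*}
      \|\nu_L^N-\beta_L^N\|\to
      \Big\|\bigotimes_{k\geq0}\Poi(\lambda u_k)-\bigotimes_{k\geq0}\Poi(\lambda)\Big\|
      =\frac12\EE\Big|e^{2\lambda/3}\prod_{k\geq0}u_k^{\chi_k}-1\Big|,
    \end{equation*}
    where the $u_k$ are given by \eqref{eq:u} and the $\chi_k$ are i.i.d.\ $\Poi(\lambda)$.
  \end{enumerate}
  In particular the distance tends to $0$ if and only if $\min\{N^2/L,L^2/N\}\to0$, and to $1$ if and only if $\min\{N^2/L,L^2/N\}\to+\infty$.
\end{teo}

\begin{proof}
  Let $n_k(\eta)$ be the number of bins with exactly $k$ balls.

  \step{Proof of (iii).}
  Here $N\to+\infty$ and $L/N=O(N^{-1/2})$.
  By Theorem~\ref{teo:prod} we may replace $\nu$ with $\mu$.
  By \eqref{eq:pi}, the density of $\mu$ with respect to $\beta$ is $\mathcal L/\beta(\mathcal L)$, where
  \begin{equation*}
    \mathcal L:=\prod_iu^\rho_{\eta_i}=\prod_k(u_k^\rho)^{n_k}.
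  \end{equation*}
  If $\lambda>0$, \eqref{eq:be} shows that the joint factorial moments of the $n_k$ under $\beta$ converge to those of the $\chi_k$.
  If $\lambda=0$, it gives $\beta(n_k)\leq L^2/N\to0$.
  In both cases $(n_k)$ converges to $(\chi_k)$ in finite dimensional distributions.
  Moreover, by \eqref{eq:be} and \eqref{eq:pi},
  \begin{equation*}
    \beta\Big(\sum_{k>M}n_k|\log u_k^\rho|\Big)\leq Ce^{-cM}\frac{L^2}N .
  \end{equation*}
  Hence $\mathcal L$ converges in law to $\prod_ku_k^{\chi_k}$.
  Expanding the product and using \eqref{eq:be} again,
  \begin{equation*}
    \beta(\mathcal L^2)\leq C\beta\Big(\prod_{i<L}(1+Ce^{-c\eta_i})\Big)\leq C(1+C/r)^{L-1}\leq Ce^{CL^2/N}.
  \end{equation*}
  So $\mathcal L$ is uniformly integrable, and $\beta(\mathcal L)\to\exp\{\lambda\sum_k(u_k-1)\}=e^{-2\lambda/3}$.
  It follows that $\|\mu-\beta\|=\frac12\beta(|\mathcal L/\beta(\mathcal L)-1|)$ converges to the stated expectation.
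  The variable $e^{2\lambda/3}\prod_ku_k^{\chi_k}$ is the density of the first Poisson product with respect to the second.

  \step{Proof of (i), and of (ii) when $r\to0$.}
  In both cases $r\to0$.
  Call \emph{excess} of a configuration the number of balls minus the number of occupied bins, and denote it by $K$.
  Under $\beta$,
  \begin{equation*}
    \beta(K=k)=\binom{N-1}k\binom L{N-k}\Big/\binom{N+L-1}N .
  \end{equation*}
  So $K$ is hypergeometric, with mean $N(N-1)/(N+L-1)$ and variance at most its mean.

  Now let $\eta\sim\nu$, let $\xi:=\eta-w(\eta)$, and let $\eta'$ be the next state.
  The removal destroys $\sum_i\xi_i=K(\eta)$ pairs of balls sharing a bin, and $K_2:=\sum_i\binom{\xi_i}2$ such triples.
  On average the throw creates at most $\binom N2/L$ pairs and at most $r\EE K_2+\binom N3/L^2$ triples.
  By stationarity,
  \begin{equation}
    \label{eq:K}
    \EE K(\eta)\leq N^2/L,\qquad(1-r)\EE K_2\leq rN^2/L .
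  \end{equation}
  Number the thrown balls $K(\eta)+1,\dots,N$ and throw them in order.
  Ball $i$ falls into an occupied bin with conditional probability $(i-1-K^{(i)})/L$, where $K^{(i)}\leq K(\eta')$ is the excess of the $i-1$ balls already placed.
  Realize these events by means of independent uniform variables.
  This couples them with independent Bernoulli variables of means $(i-1)/L$, $1\leq i\leq N$, whose sum we call $\Sigma$.
  The excess of $\xi$ is at most $K_2$, so by \eqref{eq:K}
  \begin{equation*}
    \EE|K(\eta')-\Sigma|\leq\EE K_2+r\EE K(\eta)+r\EE K(\eta')\leq CrN^2/L .
  \end{equation*}

  If $N^2/L\to+\infty$, then $KL/N^2$ tends in probability to $1/2$ under $\nu$ and to $1$ under $\beta$.
  So the distance tends to $1$.
  If $N^2/L\to\lambda$, then $K$ converges in law to $\Poi(\lambda/2)$ under $\nu$ and to $\Poi(\lambda)$ under $\beta$.
  Some bin has three or more balls with probability at most $\EE K_2\to0$ under $\nu$, and at most $L(N)_3/(N+L-1)_3\leq Lr^3\to0$ under $\beta$.
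  Two configurations with no such bin and the same excess are permutations of each other, and both measures are exchangeable.
  Hence $\|\nu-\beta\|$ differs by $o(1)$ from the distance between the two laws of $K$.
  This proves (i).

  \step{Proof of (ii) in the remaining cases.}
  Passing to a subsequence, assume $r/(1+r)\to p\in(0,1]$.
  Note that $N$, $L$ and $L':=L/(1+r)$ all diverge.
  We will show that the measures $\beta,\beta P,\beta P^2,\dots$ are asymptotically mutually singular, so that an invariant measure cannot overlap with $\beta$.

  We claim that, for fixed $t$ and $k$, $n_k/L'$ converges in probability under $\beta P^t$ to a constant $a_k(t)$.
  The generating functions $\hat a_t(z):=\sum_ka_k(t)z^k$ are given by $\hat a_0(z)=1/(1-pz)$ and
  \begin{equation}
    \label{eq:nl}
    \hat a_{t+1}(z)=e^{\rho(t)(z-1)}\Big(a_0(t)+\frac{\hat a_t(z)-a_0(t)}z\Big),\qquad\rho(t):=1-(1-p)a_0(t).
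  \end{equation}
  For $p<1$ this is, up to normalization, the evolution of the nonlinear process of \cite{CP1}.
  For $t=0$ the claim follows by computing two moments with \eqref{eq:be}.
  Assume it at time $t$.
  Then $W/L\to\rho(t)$, so the arrivals at a bin are asymptotically $\Poi(\rho(t))$.
  Hence the conditional mean of $n_k/L'$ at time $t+1$ converges to the value given by \eqref{eq:nl}.
  The coordinates of a throw are negatively associated \cite{JP}.
  So, given the state at time $t$, the number of bins with at most $k$ balls at time $t+1$ is a sum of pairwise non-positively correlated indicators.
  Its conditional variance is thus at most its conditional mean, and Chebyshev's inequality completes the induction.

  All the $\rho(t)$ are positive.
  Indeed $\rho(0)=p$, and $1-\rho(t+1)\leq e^{-\rho(t)}$ because $n_0+n_1\leq L$.
  By \eqref{eq:nl} each $\hat a_t$ extends meromorphically to the plane.
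  As $z\to+\infty$ along the real axis, $\hat a_0(z)\to0$, while
  \begin{equation*}
    \hat a_t(z)\sim z^{1-t}\exp\Big\{(z-1)\sum_{s<t}\rho(s)\Big\}\qquad\text{for $t\geq1$.}
  \end{equation*}
  So the sequences $(a_k(t))_{k\geq0}$ are pairwise distinct.
  Consequently, for fixed $T$, there are disjoint events $\mathcal A_0,\dots,\mathcal A_{T-1}$ with $\beta P^t(\mathcal A_t)\to1$.
  By invariance $\|\nu-\beta P^t\|\leq\|\nu-\beta\|$, and therefore
  \begin{equation*}
    1\geq\sum_{t<T}\nu(\mathcal A_t)\geq T\big(1-\|\nu-\beta\|\big)-o(1).
  \end{equation*}
  Since $T$ is arbitrary, (ii) follows.

  \medskip
  Finally, the limits in (i) and (iii) vanish for $\lambda=0$.
  For $\lambda>0$ they are distances between distinct equivalent measures, so they lie in $(0,1)$.
  Every sequence has a subsequence covered by (i), (ii) or (iii), which gives the last statement.
\end{proof}

\begin{re}
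  For $N\gg L^2$ every limit law for the Bose--Einstein distribution transfers to the RBB process.
  For example, let also $L\to+\infty$.
  By the stars and bars representation, $\beta$ can then be coupled with the $L$ spacings of $L-1$ uniform points in an interval of length $N+L-1$, with errors $O(1)$ with probability tending to one.
  The classical limit law of the largest spacing \cite{Ho} gives
  \begin{equation*}
    \nu_L^N\Big(\max_i\eta_i\leq r(\log L+x)\Big)\to\exp\{-e^{-x}\},\qquad x\in\real .
  \end{equation*}
  We do not claim that the rate in Theorem~\ref{teo:prod} is optimal, and that theorem gives no information at bounded density.
\end{re}

\begin{thebibliography}{99}

\bibitem{Ba} A.~D. Barbour, Stein's method and Poisson process convergence, \emph{J. Appl. Probab.} 25A (1988), 175--184.

\bibitem{BS} F. Baskett and A.~J. Smith, Interference in multiprocessor computer systems with interleaved memory, \emph{Comm. ACM} 19 (1976), 327--334.

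\bibitem{BCNPP} L. Becchetti, A. Clementi, E. Natale, F. Pasquale and G. Posta, Self-stabilizing repeated balls-into-bins, arXiv:1501.04822.

\bibitem{BC} J. Blanchet and X. Chen, Rates of convergence to stationarity for reflected Brownian motion, arXiv:1601.04111.

\bibitem{Br} A. Braverman, The prelimit generator comparison approach of Stein's method, arXiv:2102.12027.

\bibitem{CP1} N. Cancrini and G. Posta, Propagation of chaos for a balls into bins model, arXiv:1809.08019.

\bibitem{CP3} N. Cancrini and G. Posta, Propagation of chaos for a general balls into bins dynamics, arXiv:1906.03876.

\bibitem{CP2} N. Cancrini and G. Posta, Mixing time for the repeated balls into bins dynamics, arXiv:2001.11246.

\bibitem{DGX} J.~G. Dai, P. Glynn and Y. Xu, Asymptotic product-form steady-state for generalized Jackson networks in multi-scale heavy traffic, arXiv:2304.01499.

\bibitem{EL} K.~D. Elworthy and X.-M. Li, Formulae for the derivatives of heat semigroups, \emph{J. Funct. Anal.} 125 (1994), 252--286.

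\bibitem{GZ} D. Gamarnik and A. Zeevi, Validity of heavy traffic steady-state approximations in generalized Jackson networks, arXiv:math/0410066.

\bibitem{HWC} J.~M. Harrison, R.~J. Williams and H. Chen, Brownian models of closed queueing networks with homogeneous customer populations, \emph{Stochastics Stochastics Rep.} 29 (1990), 37--74.

\bibitem{HK} R. van der Hofstad and M. Keane, An elementary proof of the hitting time theorem, \emph{Amer. Math. Monthly} 115 (2008), 753--756.

\bibitem{Ho} L. Holst, On the lengths of the pieces of a stick broken at random, \emph{J. Appl. Probab.} 17 (1980), 623--634.

\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem{LR} D. Lipshutz and K. Ramanan, Sensitivity analysis for the stationary distribution of reflected Brownian motion in a convex polyhedral cone, arXiv:1907.00472.

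\bibitem{LS} D. Los and T. Sauerwald, Tight bounds for repeated balls-into-bins, arXiv:2203.12400.

\bibitem{St} A.~L. Stolyar, Asymptotic behavior of the stationary distribution for a closed queueing system, \emph{Problems Inform. Transmission} 25 (1989), 321--331.

\end{thebibliography}

\end{document}
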